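# Bounding the VC Dimension of Shared Hypotheses using a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$ binary classification tasks served by a pool of $k$ hypotheses from a class of VC dimension $d$. Crammer and Mansour bounded the VC dimension of this model by $\min\{dT,\ O(T\log k+kd\log(Tkd))\}$, and Deng and Qiao later removed the factor $\log(Tkd)$. We give a short proof, from the definition of shattering alone, of the bound $\min\{dT,\ 2.41\,(T\log k+kd)\}$, which implies both results. The proof consists of one induction and one multiplication. It needs no binomial estimate and no concavity argument, and it ends in a linear inequality.

## 1 Introduction

Consider a mail provider with many users, each of whom has marked only a handful of messages as spam. There is too little data for a filter per user, and too much disagreement for one common filter. The provider can instead train a few filters and learn which of them suits each user. How much data does this require?

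Crammer and Mansour [3] introduced this model and answered the question by bounding its VC dimension. For $T$ tasks and $k$ hypotheses from a class of VC dimension $d$, their main theorem bounds it by both $dT$ and $O(T\log k+kd\log(Tkd))$.

Their proof counts labelings. An assignment of tasks to hypotheses splits $m$ examples into groups of sizes $m_1,\dots,m_k$, and four steps follow:

1. Bound the number of labelings of each group by a binomial sum, using Sauer's lemma.
2. Argue that the product of these bounds is largest for groups of equal size.
3. Estimate the binomial sums, reaching $2^m\le k^T(em/kd)^{kd}$.
4. Solve this inequality, which involves both $m$ and $\log m$.

The last three steps are needed because the first gives a *polynomial* bound on the number of labelings. That is more than the problem requires, since the count only has to fall below $2^m$. We use instead the *exponential* bound $2^d(3/2)^n$ for $n$ points. It can be proved directly, by an induction whose only calculation is $2^d+2^{d-1}=\frac32\cdot 2^d$. Its product over the groups does not depend on their sizes, so there is nothing to maximize. Its logarithm is linear in $n$, so the last step is a division. The resulting bound is also sharper than the original one, and is tight up to a constant factor.

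**Related Work**

The closest work is that of Deng and Qiao [4, Lemma 11], who proved the bound $O(T\log k+kd)$ for $k\le T$. The improved order of magnitude is therefore theirs. They follow the outline above, using Sauer's lemma, a piecewise defined log-concave upper bound on the growth function, Jensen's inequality, and a final comparison of $m\ln 2$ with $T\ln k+kd\ln(em/kd)$.

Another route is to view the model as a union of $k^T$ classes of VC dimension at most $kd$ and apply a general bound for unions. For example, Aaronson et al. [1, Lemma 2] show that a union of $M$ classes of VC dimension at most $D$ has VC dimension at most $4D+10\ln M$. They apply Sauer's lemma and a Chernoff bound, and then solve a quadratic inequality.

Our ingredients are classical. Fixing the assignment before counting is from [3], as are the argument for the bound $dT$ and the lower bound. Our induction splits a family of labelings exactly as in the usual inductive proof of the lemma of Sauer [6], Shelah [7], and Vapnik and Chervonenkis [8]. The exponential bound is itself a weakening of that lemma, since $\sum_{i\le d}\binom ni\le a^d(1+1/a)^n$ for $a\ge1$. The textbook estimate $(en/d)^d$ comes from choosing $a=n/d$ in this inequality (see [2, Chapter 3]). The closing arithmetic, with its constant $2.41$, is the same as in the analysis of Weighted Majority by Littlestone and Warmuth [5].

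What we add is the observation that holding $a$ at $2$, and running the induction on this bound itself, makes the other steps of the earlier proofs unnecessary.

## 2 Model

Let $\mathcal T$ be a set of $T$ tasks, $\mathcal X$ an arbitrary input space, and $\mathcal H$ a class of functions from $\mathcal X$ to $\{+1,-1\}$. An *example* is a pair $(x,t)\in\mathcal X\times\mathcal T$. A *hard $k$-shared task classifier* consists of a pool $h_1,\dots,h_k\in\mathcal H$ and an assignment $g:\mathcal T\to\{1,\dots,k\}$. It gives the example $(x,t)$ the label $h_{g(t)}(x)$. We write $F_{\mathcal H,k}$ for the class of these classifiers. (We allow repetitions in the pool. This can only enlarge the class of [3], and leaves it unchanged when $|\mathcal H|\ge k$.)

A *labeling* of a set is a function from it to $\{+1,-1\}$. A family of labelings *shatters* a subset $U$ if every labeling of $U$ is the restriction of a member of the family. In particular, a family shatters the empty set exactly when it is nonempty. The *VC dimension* is the largest size of a shattered set. We write $\log$ for the logarithm to base $2$.

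## 3 Shared Task Classifiers: VC Dimension and Generalization

We begin with the upper bound, whose proof uses no outside result.

**Theorem 1.** *If $\mathcal H$ has VC dimension $d$, then $F_{\mathcal H,k}$ has VC dimension at most*
$$\min\{\,dT,\ \ 2.41\,(T\log k+kd)\,\}.$$

**Proof:** We first show that if a family $C$ of labelings of $n$ points shatters no set of more than $d$ points, then
$$|C|\le 2^d\,(3/2)^n. \tag{1}$$
We use induction on $n$, for all integers $d$ at once. An empty family satisfies (1). A nonempty family shatters the empty set, so $d\ge0$, and this settles the case $n=0$.

For $n\ge1$, remove a point $x$. Let $A$ be the labelings of the remaining points that have at least one extension in $C$, and let $B$ be those that have two. If $A$ shatters $U$ then so does $C$, and if $B$ shatters $U$ then $C$ shatters $U\cup\{x\}$. The induction hypothesis therefore applies to $A$ with $d$ and to $B$ with $d-1$, and
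$$|C|=|A|+|B|\le\left(2^d+2^{d-1}\right)(3/2)^{n-1}=2^d\,(3/2)^n .$$

Now let $F_{\mathcal H,k}$ shatter a set of $m$ examples. Fix an assignment $g$, and let $m_j$ be the number of examples whose task it sends to $j$. These examples have at most $m_j$ distinct inputs, so by (1) they receive at most $2^d(3/2)^{m_j}$ labelings as $h_j$ ranges over $\mathcal H$. Multiplying over $j$, we see that $g$ accounts for at most $2^{kd}(3/2)^m$ labelings of the whole set. There are $k^T$ assignments, so
$$2^m\le k^T\,2^{kd}\,(3/2)^m. \tag{2}$$
That is, $m\log(4/3)\le T\log k+kd$. Since $1/\log(4/3)<2.41$, this is the second bound.

Finally, every classifier labels the examples of any one task by a single member of $\mathcal H$. Hence $\mathcal H$ shatters their inputs, each task has at most $d$ examples, and $m\le dT$. ∎

Theorem 1 contains [3, Theorem 1], because $kd\le kd\log(Tkd)$ whenever $Tkd\ge2$. (In the degenerate cases $Tkd\le1$, the VC dimension is at most $dT\le1$.) It also contains [4, Lemma 11].

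**Remark.** The proof in [3] ends with the explicit bound $T\log k+16kd\log(Tdk\log k)$, in which $T\log k$ has coefficient one. Our argument recovers this feature too. For any $a\ge1$ we have $a^d+a^{d-1}=a^d(1+1/a)$, so the same induction gives $|C|\le a^d(1+1/a)^n$, and (2) becomes $2^m\le k^Ta^{kd}(1+1/a)^m$. If $k\le T$, take $a=T/k$. Since $m\le dT$, we have $(1+1/a)^m\le e^{kd}$, and so
$$m\le T\log k+kd\log(eT/k).$$
If $k>T$, we already have $m\le dT\le kd$.

We next derive a generalization bound. Draw $m$ labeled examples independently, each by choosing a task uniformly and then a labeled input from the distribution of that task. Let $e(f)$ be the probability that $f$ errs on such an example, and let $\hat e(f)$ be the fraction of the sample on which it errs.

We use the standard uniform convergence theorem [2, Chapter 4], under its usual measurability assumptions. It gives an absolute constant $c$ such that, for any class of VC dimension at most $D$, where $D\ge1$, with probability at least $1-\delta$ every member $f$ satisfies $|e(f)-\hat e(f)|\le c\sqrt{(D+\log(1/\delta))/m}$.

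**Corollary 2.** *Let $\mathcal H$ have VC dimension $d\ge1$. With probability at least $1-\delta$, simultaneously for all $k\ge1$ and all $f\in F_{\mathcal H,k}$,*
$$|e(f)-\hat e(f)|=O\left(\sqrt{\frac{T\log k+kd+\log(1/\delta)}{m}}\right).$$

**Proof:** Apply Theorem 1 and uniform convergence to each $F_{\mathcal H,k}$, with failure probability $\delta/(k(k+1))$. These probabilities sum to $\delta$. The extra term $\log(k(k+1))\le 2k\le 2kd$ is absorbed in the constant. ∎

For a fixed accuracy and confidence, it thus suffices to have on the order of $\log k$ examples per task plus $d$ examples per hypothesis. To see that Theorem 1 is tight, we recall the lower bound of [3, Theorem 4], with the rounding and the case $k>T$ made explicit.

**Theorem 3 (Crammer and Mansour).** *If $\mathcal H$ has VC dimension $d$, then $F_{\mathcal H,k}$ has VC dimension at least*
$$\max\{\,d\min\{k,T\},\ \ T\min\{d,\lfloor\log k\rfloor\}\,\}.$$

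**Proof:** Take $\ell\le d$ inputs shattered by $\mathcal H$, and place a copy of them in each of $s\le T$ tasks. Under any labeling of these $s\ell$ examples, the tasks show at most $\min\{s,2^\ell\}$ different patterns, and each pattern is realized by a member of $\mathcal H$. The examples are therefore shattered if $s\le k$ or $2^\ell\le k$. Now take $(s,\ell)=(\min\{k,T\},\,d)$ and $(s,\ell)=(T,\,\min\{d,\lfloor\log k\rfloor\})$. ∎

If $k\ge T$ or $k\ge2^d$, this lower bound equals $dT$. Otherwise it equals $\max\{kd,\,T\lfloor\log k\rfloor\}$, which is at least $(T\log k+kd)/3$ because $\log k\le2\lfloor\log k\rfloor$. So Theorem 1 is tight up to an absolute constant for every $\mathcal H$, $k$ and $T$.

**Summary**

We gave a self-contained proof that hard $k$-shared task classifiers have VC dimension at most $\min\{dT,\ 2.41(T\log k+kd)\}$. Counting labelings by $2^d(3/2)^n$ removes the binomial estimates, the optimization over group sizes and the implicit inequality from the earlier proofs. It yields the theorem of Crammer and Mansour in the sharper form due to Deng and Qiao, with an explicit constant.
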